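# The Limits of Prediction-Only Distillation in Logistic and Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-only distillation tries to improve a trained predictor using only its outputs, unlabeled covariates and a few calibration labels. Known results show that particular students improve on the teacher. We bound what every student can achieve.

We consider single-index models with Gaussian covariates, $n$ training samples, $p=O(n)$ features, and a signal whose whitened coordinates are independent. The teacher minimizes any convex loss plus any strongly convex penalty. It is released with a numerical error that may be as small as $e^{-o(n)}$. Suppose its squared correlation with the signal is at most $q<1$. Under mild size and nondegeneracy conditions, no procedure does better than *one step* of Bayes-optimal state evolution started at $q$. This holds with unlimited computation, unlimited unlabeled data and $o(n)$ bits of arbitrary advice.

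For logistic teachers whose alignment, norm and training Brier score converge, we give a sharper bound on the error of arbitrary classifiers. It is attained when the penalty is smooth. For ridge teachers under a Gaussian prior, we optimize prediction mixing over all teacher-independent fresh designs. One student obtains at least half of the possible gain, the constant one half is tight, and two students obtain all of it.

## 1 Introduction

Knowledge distillation trains a student on the outputs of a teacher (Hinton et al., 2015). Often the teacher's training set has been withheld or deleted, and the student has only those outputs and its own unlabeled covariates. Dang, Patil and Rinaldo (2026a) call this the *prediction-only* setting.

They study the prediction-mixed self-distillation (PMSD) student. It is an affine combination of the teacher and a student fitted to fresh pseudo-labels. For ridge regression, they prove that the best such combination generically beats the teacher. For logistic regression with constant feature correlations, they show that mixing can turn an imperfect classifier into a perfect one. These results concern one method, and they leave a question open:

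> **Once the training data are gone, how far can any method improve the teacher?**

The usual high-dimensional characterizations of convex estimators do not answer it. They describe regular statistics of the fitted coefficients. A student may apply any function to those coefficients, including one that searches their low-order digits for traces of the data. A lower bound must control every event involving the teacher.

We address three questions:

1. Does the teacher's accuracy limit the accuracy of all its students?
2. What is the exact limit for logistic regression?
3. How much of the possible gain does PMSD obtain when its fresh covariates are designed optimally?

Our contributions, in the order presented, are as follows. All of them assume Gaussian training covariates.

- **A one-step barrier (Section 3).** Take any convex loss, strongly convex penalty and label distribution, with the size and precision conditions of Assumption 2. Up to a factor $e^{o(n)}$ in probability, the teacher can be simulated from one Gaussian observation of the signal (Theorem 1). For priors with independent coordinates, no student then exceeds one step of Bayes state evolution (Theorem 2).

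- **The exact limit in logistic regression (Section 4).** Three limiting statistics of the teacher determine a sharper bound. For smooth penalties, a student with $o(n)$ calibration labels attains it (Theorem 3).

- **A tight factor of two for PMSD (Section 5).** For ridge teachers and Gaussian priors, we optimize jointly over the fresh design, the student penalty and the mixing weight, all independent of the teacher's sample. The gain can be improved by a further factor of two, and by no more (Theorem 4). Dang et al. (2026a) left the optimization of the fresh design open.

## 2 Related work

**Limits of distillation.** Dang et al. (2026b) and Lecoiu et al. (2026) analyze students that reuse the training data. The latter prove optimality among spectral shrinkage estimators. Ildiz et al. (2025) optimize the surrogate model supplied to a ridgeless student. Medvedev et al. (2025) bound the weak-to-strong gains of early-stopped students, and Yamamoto and Wainwright (2026) give a lower bound for direct imitation of a biased teacher. Our barrier places no restriction on the student's form or training.

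**Barriers for convex estimation.** The closest lower bound is that of Celentano and Montanari (2022). For isotropic Gaussian designs, they show that least squares with a symmetric convex penalty cannot beat Bayes approximate message passing (AMP). They also consider post-processing such estimators. Tan et al. (2026) extend this barrier to rotationally invariant designs, and Celentano et al. (2020) bound first-order methods.

We treat general losses and covariances, and all measurable functions of the released estimator. Our bound also depends on how good the given teacher is. The Fisher-information inequality we use appears in work on optimal losses (Bean et al., 2013; Taheri et al., 2021). The state evolution map is that of Barbier et al. (2019).

**Distribution of convex estimators.** Descriptions of convex estimators by Gaussian sequence models are well established (Thrampoulidis et al., 2018; Sur and Candès, 2019; Salehi et al., 2019; Loureiro et al., 2021; Celentano et al., 2023). They concern regular test functions or a few coordinates.

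Our proof bounds the estimator's density. It is related to the Kac–Rice analyses of Maillard et al. (2020) and Asgari et al. (2025), which give exponential bounds for empirical distributions. We borrow a change of variables from objective perturbation in differential privacy (Chaudhuri et al., 2011). Our treatment of nonlinear classifiers follows the dimension reduction of Diakonikolas et al. (2021).

## 3 A barrier for convex teachers

### 3.1 Setup and preliminaries

Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\theta=\Sigma^{1/2}\beta$. All limits are as $n\to\infty$.

**Assumption 1 (Data).** The dimension satisfies $3\le p=O(n)$. The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Given $(X,\beta)$, the labels are independent and $y_i\sim\mathsf P(\cdot\mid x_i^\top\beta)$ for a fixed kernel $\mathsf P$. The signal is independent of $X$, possibly deterministic, and $\|\theta\|_2\to1$ in probability.

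The signal strength is absorbed in $\mathsf P$. The teacher is
$$
\hat\beta=\arg\min_{v}\ \{L(Xv;y)+h(v)\}.
$$
Here $L(\cdot;y):\mathbb R^n\to\mathbb R$ is convex and $h:\mathbb R^p\to\mathbb R$ is deterministic. Neither needs to be smooth or separable.

**Assumption 2 (Teacher).** There is $M\ge n+p$ with $\log M=o(n)$ such that:

(a) The function $h-\|\cdot\|_\Sigma^2/(2M)$ is convex.

(b) With probability tending to one, $M^{-1}\le\|\hat\beta\|_\Sigma\le M$, and $L(\cdot;y)$ is $M$-Lipschitz within distance one of $X\hat\beta$.

(c) The released coefficient is $\tilde\beta=\hat\beta+\epsilon\Sigma^{-1/2}g$, where $g\sim\mathcal N(0,I_p)$ is independent and $\epsilon\ge1/M$.

Logistic, hinge and squared losses are allowed. So are ridge and elastic-net penalties. Part (c) models finite precision, and it permits $o(n)$ correct digits in every coordinate.

A **prediction-only procedure** is a measurable function of $(\tilde\beta,U,W)$, where:

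- $U$ is independent of the signal, the training data and $g$. It can contain any amount of unlabeled data from any distribution.
- $W$ is *advice*. It takes $e^{o(n)}$ values and may depend on everything, including $\beta$ and the training data.

The procedure may know $\Sigma$, $\mathsf P$, $L$, $h$ and the prior. This definition covers adaptive queries and any number of distillation rounds. It also covers $o(n)$ binary calibration labels and oracle selection among $e^{o(n)}$ students.

We measure a coefficient vector by its correlation with the signal,
$$
\rho(v)=\frac{v^\top\Sigma\beta}{\|v\|_\Sigma\|\beta\|_\Sigma},\qquad \rho(0)=0.
$$
For $q\in[0,1)$, let $\zeta,\xi$ be independent standard normals and let $Y\sim\mathsf P(\cdot\mid\sqrt q\,\zeta+\sqrt{1-q}\,\xi)$. Define
$$
J(q)=\frac{\mathbb E\big[(\mathbb E[\xi\mid\zeta,Y])^2\big]}{1-q}.
$$
This is the Fisher information in one label, given a predictor with squared correlation $q$. For linear regression with Gaussian noise of variance $\sigma^2$, it equals $1/(\sigma^2+1-q)$.

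### 3.2 Reduction to a Gaussian observation

We say that the teacher is **dominated at level $\omega$** if the following holds for every $\omega'>\omega$. There are randomized maps $\mathsf T_n$, which do not see $\theta$, such that uniformly over Borel sets $A$,
$$
\mathbb P\big((\theta,\tilde\beta)\in A\big)\le e^{o(n)}\,\mathbb P\big((\theta,\mathsf T_n(z))\in A\big)+o(1),
\qquad z\sim\mathcal N\big(\sqrt{n\omega'}\,\theta,\ I_p\big).
\tag{1}
$$

**Theorem 1 (Gaussian reduction).** Under Assumptions 1 and 2, suppose that $\rho(\hat\beta)^2\le q+o_P(1)$ for a constant $q<1$. Then the teacher is dominated at level $J(q)$.

Thus an event that is exponentially unlikely for all functions of the Gaussian observation is also unlikely for all functions of the teacher. The loss and the penalty affect the level only through $q$.

### 3.3 The one-step barrier

**Assumption 3 (Prior).** The coordinates of $\theta$ in some orthonormal basis are independent, and $\mathbb E\|\theta\|_2^2=1$.

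The coordinates may have different laws. Sparse and discrete laws are allowed. Let
$$
\Gamma_n(\omega)=1-\mathbb E\big\|\theta-\mathbb E[\theta\mid\sqrt{n\omega}\,\theta+g]\big\|_2^2 .
$$
For labels in $\{\pm1\}$, let $F(u)=\mathbb E[y\mid x^\top\beta=u]$ and
$$
\mathcal E(q)=\tfrac12\Big(1-\mathbb E\big|\mathbb E[F(\sqrt q\,\zeta+\sqrt{1-q}\,\xi)\mid\zeta]\big|\Big).
$$
This is the least classification error obtainable from a linear score with squared correlation $q$. Write $\operatorname{err}(f)=\mathbb P(f(x_0)\ne y_0\mid f,\beta)$ for the error on an independent test pair.

**Theorem 2 (One-step barrier).** Under Assumptions 1–3, suppose that the teacher is dominated at level $\omega>0$. Then:

(a) Every vector $\hat v$ produced by a prediction-only procedure satisfies $\rho(\hat v)^2\le\Gamma_n(\omega)+o_P(1)$.

(b) For binary labels, every classifier $f$ produced by such a procedure, linear or not, satisfies $\operatorname{err}(f)\ge\mathcal E(\Gamma_n(\omega))-o_P(1)$.

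In particular, if $\rho(\hat\beta)^2\le q+o_P(1)$ with $q<1$ and $J(q)>0$, both bounds hold with $\omega=J(q)$.

The map $q\mapsto\Gamma_n(J(q))$ is the state evolution recursion of Bayes-optimal AMP. With the training data, that algorithm can iterate the map. Without them, unlimited computation yields at most one iteration.

The map is nondecreasing. A teacher that lies below one of its fixed points therefore cannot be distilled past that point. Section 5 gives teachers for which the bound is attained and strictly exceeds $q$.

## 4 Logistic regression

A particular loss may fall short of the level $J(q)$. We now find the exact level for the logistic loss $L(\eta;y)=\sum_i\log(1+e^{-y_i\eta_i})$. Let $\operatorname{sig}(u)=1/(1+e^{-u})$.

**Setting.** We assume that $F$ is odd and nondecreasing. This includes the logistic model with symmetric label corruption at any rate below one half. Suppose that, in probability,
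$$
\frac{\hat\beta^\top\Sigma\beta}{\|\beta\|_\Sigma}\to\alpha_0,\qquad
\|\hat\beta\|_\Sigma^2\to\alpha_0^2+a_0^2,\qquad
\frac1n\sum_{i}\operatorname{sig}(-y_ix_i^\top\hat\beta)^2\to\varsigma,
\tag{2}
$$
where $a_0,\varsigma>0$. The last quantity is the training Brier score. Limits of this kind are computed for standard penalties by Salehi et al. (2019) and Loureiro et al. (2021).

Let $G,Z$ be independent standard normals and let $Y\sim\mathsf P(\cdot\mid G)$. For $\mu\ge0$, let $\psi_\mu$ be the unique solution of
$$
\psi_\mu=Y\operatorname{sig}\big(-Y(\alpha_0G+a_0Z+\mu\psi_\mu)\big).
$$
The function $\mu\mapsto\mathbb E\psi_\mu^2$ decreases strictly to zero. Put
$$
\mu_0=\inf\{\mu\ge0:\mathbb E\psi_\mu^2\le\varsigma\},\qquad
\omega_t=\frac{\big(\mathbb E[\psi_{\mu_0}(G-\alpha_0Z/a_0)]\big)^2}{\varsigma}.
$$
By Cauchy–Schwarz, $\omega_t\le J(q)$ for $q=\alpha_0^2/(\alpha_0^2+a_0^2)$.

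**Theorem 3 (Exact limit for logistic teachers).** In this setting, suppose that Assumptions 1–3 and (2) hold and that $\omega_t>0$.

(a) The teacher is dominated at level $\omega_t$. Hence every prediction-only classifier has error at least $\mathcal E(\Gamma_n(\omega_t))-o_P(1)$.

(b) Suppose also that $h$ is $C^2$ with $\nabla^2h\preceq Cn\Sigma$ for a constant $C$, and that $\epsilon=o(n^{-1/2})$. Let $m=o(n)$ satisfy $m/\log M\to\infty$. For every $\delta>0$, there is a procedure whose only advice is $m$ calibration labels and whose error is at most $\mathcal E(\Gamma_n(\omega_t))+\delta$ with probability tending to one.

(c) If $\Sigma=I_p$, $\beta\sim\mathcal N(0,I_p/p)$ and $h$ is a ridge penalty, then $\rho(\hat\beta)^2=\Gamma_n(\omega_t)+o_P(1)$.

The student in (b) debiases the teacher using $\nabla h$, denoises the result, and selects the debiasing constants on the calibration set. Part (c) shows that generic strict improvement does not extend from squared risk to classification. In the isotropic model, no procedure improves the teacher's squared correlation, however badly its penalty was tuned.

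## 5 Optimal prediction mixing in ridge regression

**Setting.** Let $y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, where $\sigma>0$ is fixed. Let $p/n\to\gamma\in(0,\infty)$ and $\Sigma=\operatorname{diag}(\sigma_j)$. The coordinates $\beta_j\sim\mathcal N(0,v_j)$ are independent, with $\sum_j\sigma_jv_j=1$. The numbers $\sigma_j$ and $pv_j$ lie in a fixed compact subset of $(0,\infty)$.

The teacher minimizes $\|y-Xv\|_2^2/n+\lambda\|v\|_2^2$ for a fixed $\lambda>0$. Let $R$ denote squared prediction risk. Define $\kappa>0$, $m_j$ and $\mathcal R$ by
$$
\kappa=\lambda+\frac\kappa n\sum_jm_j,\qquad
m_j=\frac{\sigma_j}{\sigma_j+\kappa},\qquad
\mathcal R=\frac{\sigma^2+\sum_j\sigma_jv_j(1-m_j)^2}{1-\sum_jm_j^2/n}.
$$
Then $\mathcal R$ is the deterministic equivalent of the teacher's risk. Set
$$
c_j=m_j^2\Big(\frac{\mathcal R}n-\kappa v_j\Big),\qquad
e_j=m_j^2\Big(\sigma_jv_j+\frac{\mathcal R}n\Big),\qquad
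\Delta_\pm=\sum_{j:\ \pm c_j>0}\frac{c_j^2}{e_j}.
$$
The $c_j$ are the coefficients that govern strict improvement in Dang et al. (2026a). The gain $\Delta_+$ comes from directions that the teacher shrinks too little. The gain $\Delta_-$ comes from those it shrinks too much.

Given fresh covariates with sample covariance $\widetilde\Sigma$, the PMSD coefficient is
$$
(I-\xi A)\hat\beta,\qquad A=\lambda_s(\widetilde\Sigma+\lambda_sI)^{-1}.
$$
An affine mixture of the teacher and two students has coefficient $(I-\xi_1A_1-\xi_2A_2)\hat\beta$.

**Theorem 4 (A tight factor of two).** In this setting:

(a) If the teacher is released as in Assumption 2(c), every prediction-only procedure has risk at least $\mathcal R-\Delta_+-\Delta_--o_P(1)$.

(b) Let the fresh covariates, $\lambda_s>0$ and $\xi\in\mathbb R$ be jointly independent of $(\beta,X,y)$, and otherwise arbitrary. Then the expected PMSD risk is at least $\mathcal R-\max(\Delta_+,\Delta_-)-o(1)$.

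(c) For every $\delta>0$, one student attains the bound in (b), and two students attain the bound in (a), to within $\delta+o(1)$ in expected risk. Each uses $O_\delta(p)$ fresh Gaussian covariates with a diagonal covariance.

Part (b) allows covariances that do not commute with $\Sigma$. It also allows weights computed from all population quantities. The obstruction is that $\xi A$ is semidefinite, so one student cannot shrink some directions while expanding others.

**The factor two is attained.** Take $\Sigma=I_p$, $p=n$ even, $\lambda=1/2$ and $\sigma^2=11/28$. Let $pv_j=2/7$ on half the coordinates and $pv_j=12/7$ on the rest. Then $\kappa=1$ and $\Delta_+=\Delta_-=1/28$.

| Predictor | Limiting risk |
|---|---|
| Teacher | $24/28$ |
| Best PMSD student | $23/28$ |
| Best mixture with two students | $22/28$ |
| Best prediction-only procedure | $22/28$ |

**The one-step barrier is attained.** The proof shows that the bound in (a) equals $\sigma^2+1-\Gamma_n(1/\mathcal R)$. Take $\Sigma=I_p$ and the tuned penalty $\lambda=\gamma\sigma^2$. Then $\sum_jc_j\to0$, so rescaling cannot improve the teacher. Hence $\mathcal R\to\sigma^2+1-q=1/J(q)$, where $q$ is the teacher's limiting squared correlation, and two students attain the bound of Theorem 2. With the unequal variances above, they strictly improve on the teacher.

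## 6 Discussion

**Scope.** The density calculation uses Gaussian covariates, so our results do not cover every design allowed by Dang et al. (2026a). Their constant-correlation classification model is also a different one. Theorem 1 allows deterministic signals, but the explicit bounds of Theorem 2 need a prior with independent coordinates.

**Precision and smoothness.** We do not treat a teacher released with infinite precision. For nonsmooth penalties we prove only the lower bound on the error. Thresholding can discard information, so the bound need not be attained there.

**Many calibration labels.** Advice of $o(n)$ bits cannot move the barrier. Finding the exact limit for logistic teachers with $\Theta(n)$ fresh labels is a natural next problem.

---

# Supplement

## A Notation

In Appendices B and C we whiten the covariates. Thus $X$ has i.i.d. standard normal entries, the signal is $\theta$, and the teacher and its released version are $\hat b=\Sigma^{1/2}\hat\beta$ and $\tilde b=\hat b+\epsilon g$. We keep the name $h$ for the transformed penalty.

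We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes an absolute constant that may change from line to line. The $k$th elementary symmetric polynomial in the eigenvalues of a matrix is $\mathrm e_k(\cdot)$. For a vector $b$, put
$$
e=\theta/|\theta|,\qquad \alpha=e^\top b,\qquad u=b-\alpha e,\qquad a=|u|.
$$

## B Proofs in Section 3

### B.1 A determinant bound

**Lemma 5.** Let $H\in\mathbb R^{p\times p}$ and $D\in\mathbb R^{n\times n}$ be positive semidefinite. Let $X=E+PX'\Pi$, where $E$ is deterministic of rank at most three, $P$ and $\Pi$ are orthogonal projections, and $X'$ is standard Gaussian. Then
$$
\mathbb E\det(H+X^\top DX)\le(1+\|E\|^2)^3\,S,\qquad
S:=\sum_{k\le p}k!\,\mathrm e_{p-k}(H)\,\mathrm e_k(D).
$$

*Proof.* Rotate so that $H$ and $D$ are diagonal. By Cauchy–Binet,
$$
\det(H+X^\top DX)=\sum_{|I|=|I'|}\ \prod_{j\notin I'}H_{jj}\prod_{i\in I}D_{ii}\ \det(X_{II'})^2 .
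$$
The matrix $X'-PX'\Pi$ is independent of $PX'\Pi$. It is a sum of rank-one matrices with independent centered coefficients, and a minor is affine in each coefficient. By Jensen's inequality, replacing $X$ by $E+X'$ can only increase each expected squared minor.

Let $B=E_{II'}$ and $k=|I|$. Expand $\det(B+X'_{II'})$ into products of complementary minors. Distinct minors of $X'$ are orthogonal in $L^2$, and one of order $l$ has second moment $l!$. Hence
$$
\mathbb E\det(B+X'_{II'})^2=\sum_j(k-j)!\,\mathrm e_j(B^\top B)\le k!\det(I+B^\top B)\le k!\,(1+\|E\|^2)^3 .
$$
Summing over $I$ and $I'$ proves the lemma. ∎

### B.2 A finite-sample comparison

Fix $K\ge n+p$ and $\theta$ with $1/2\le|\theta|\le2$. In this subsection $L(\cdot;y)$ and $h$ are $C^2$ and convex, with $\nabla^2h\succeq I/K$. For an independent $x_0\sim\mathcal N(0,I_p)$, define
$$
b'=\arg\min_b\{L(Xb;y)+h(b)-x_0^\top b/K\},\qquad
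c'=\big(|\nabla L(Xb';y)|^2+K^{-2}\big)^{1/2}.
$$
We compare $b'$ with the maps
$$
T_{\nu,c}(v)=\arg\min_b\{h(b)+\nu|b|^2/2-c\,v^\top b\},
\qquad T_{\nu,c}^{-1}(b)=\frac{\nabla h(b)+\nu b}{c}.
$$

For fixed $b$ with $a>0$ and fixed $\mu\ge0$, define an **auxiliary sample** as follows. Draw independent $G,Z\sim\mathcal N(0,I_n)$ and labels $y_i\sim\mathsf P(\cdot\mid|\theta|G_i)$. Let $\eta$ be the unique solution of $\eta+\mu\nabla L(\eta;y)=\alpha G+aZ$. Set
$$
\psi=-\nabla L(\eta;y),\qquad
c=(|\psi|^2+K^{-2})^{1/2},\qquad
t^\circ=\frac{\psi^\top(G-\alpha Z/a)}{c\,|\theta|}.
\tag{3}
$$

**Proposition 6.** There is a grid $\mathcal N$ of at most $K^C$ triples $(\nu,c,t)$, depending only on $K$, with the following property.

Let $\mathcal C\subset[1/K,K]$ be Borel. Let $\mathcal B$ be a Borel set on which $|b|\le K$, $|\nabla h(b)|\le K^2$ and $a\ge\max(1/K,|b|/C_0)$. Suppose that an interval $\mathcal I$ satisfies
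$$
\mathbb P(c\in\mathcal C,\ t^\circ\notin\mathcal I)\le\pi_0\qquad\text{for all }b\in\mathcal B,\ \mu\ge0.
$$
For $d>0$, let $\mathcal N'$ contain the grid points with $\operatorname{dist}(t,\mathcal I)\le2d+1$ and $\operatorname{dist}(c,\mathcal C)\le1$. Then, for every Borel set $A$,
$$
\mathbb P\big(b'\in A\cap\mathcal B,\ c'\in\mathcal C,\ \|X\|\le K\big)
\le K^C\sum_{\mathcal N'}\mathbb P\big(T_{\nu,c}(t\theta+g)\in A\big)+K^C\big(\pi_0+e^{-d^2/(2C_0^2)}\big).
$$

*Proof.* **Step 1: the density.** Fix $b\in\mathcal B$. Write
$$
s=\nabla h(b),\qquad H=\nabla^2h(b),\qquad \psi=-\nabla L(Xb;y),\qquad D=\nabla^2L(Xb;y),
$$
and $c^2=|\psi|^2+K^{-2}$. Given $(X,y)$, the stationarity equation $s-X^\top\psi=x_0/K$ is a $C^1$ diffeomorphism between $b$ and $x_0$. The density of $b'$ on the event $\{c'\in\mathcal C,\|X\|\le K\}$ is therefore
$$
f(b)=\mathbb E\big[\varphi(s-X^\top\psi)\det(H+X^\top DX)\,\mathbf 1\{c\in\mathcal C,\|X\|\le K\}\big],
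$$
where $\varphi$ is the $\mathcal N(0,K^{-2}I_p)$ density.

Let $G=Xe$ and $Z=Xu/a$, and let $\Pi$ project onto $\{e,u\}^\perp$. The quantities $\psi,D,c$ depend only on $(G,Z,y)$, which is independent of $X\Pi$. Put $s_1=e^\top s$ and $s_2=u^\top s/a$, and define
$$
G_0=K(s_1-G^\top\psi),\qquad Z_0=K(s_2-Z^\top\psi).
$$
The vectors $\bar G=(G_0,G)$, $\bar Z=(Z_0,Z)$ and $\bar\psi=(1/K,\psi)$ then satisfy
$$
\bar\psi^\top\bar G=s_1,\qquad \bar\psi^\top\bar Z=s_2,\qquad |\bar\psi|=c.
\tag{4}
$$

Condition on $(G,Z,y,X^\top\psi)$. Then $X$ has the form in Lemma 5, with $P$ the projection onto $\psi^\perp$. Moreover, $\|X\|\le K$ implies $\|E\|\le2K$. Apply the lemma, and then integrate over $\Pi X^\top\psi\sim\mathcal N(0,|\psi|^2\Pi)$. This gives
$$
f(b)\le K^C\,\mathbb E\Big[\mathbf 1\{c\in\mathcal C\}\,e^{-(G_0^2+Z_0^2)/2}\,(2\pi c^2)^{-(p-2)/2}\,e^{-|\Pi s|^2/(2c^2)}\,S\Big].
\tag{5}
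$$

**Step 2: separating the two Hessians.** For $\mu\ge\max(0,as_2/c^2)$, define
$$
\nu=\frac{\mu c^2-as_2}{a^2}\ge0,\qquad w=\mu\nu.
$$
As $\mu$ increases, $w$ increases from $0$ to $\infty$. Expanding both determinants and keeping the terms of equal degree gives
$$
\det(H+\nu I)\det(I+\mu D)\ge\sum_kw^k\,\mathrm e_{p-k}(H)\,\mathrm e_k(D).
$$
For $k\le p$, Markov's inequality for the Gamma law gives $\int_0^{2p+2}w^ke^{-w}\,dw\ge k!/2$. Therefore
$$
S\le2\int_0^{2p+2}\det(H+\nu I)\det(I+\mu D)\,e^{-w}\,dw.
\tag{6}
$$
On this range, $\mu c^2$ and $\nu a^2$ have product at most $2K^5$ and differ by at most $K^3$. Both are thus at most $3K^3$. It follows that $\mu,\nu\le3K^5$ and $dw/d\mu\le6K^5$.

**Step 3: completing the squares.** Define
$$
(\tilde Z_0,\tilde Z)=\bar Z-\frac\mu a\bar\psi,\qquad V=\frac{s+\nu b}{c},\qquad t=\frac{e^\top V}{|\theta|}.
$$
Since $s_2+\nu a=\mu c^2/a$, equation (4) gives
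$$
|V-t\theta|^2=\frac{|\Pi s|^2}{c^2}+\frac{\mu^2c^2}{a^2},\qquad
\tilde Z_0^2+|\tilde Z|^2=|\bar Z|^2-\frac{2\mu s_2}a+\frac{\mu^2c^2}{a^2}.
$$
Adding these yields the exact identity
$$
|\bar Z|^2+\frac{|\Pi s|^2}{c^2}+2w=\tilde Z_0^2+|\tilde Z|^2+|V-t\theta|^2 .
\tag{7}
$$
The density of $T_{\nu,c}(t\theta+g)$ at $b$ is
$$
f_{\nu,c,t}(b)=(2\pi c^2)^{-p/2}\,e^{-|V-t\theta|^2/2}\det(H+\nu I).
$$

Insert (6) into (5), and move the integral over $\mu$ outside by Tonelli's theorem. For fixed $(\mu,G,y)$, the map
$$
Z\mapsto\tilde Z=Z+\frac\mu a\nabla L(\alpha G+aZ;y)
$$
is a diffeomorphism with Jacobian $\det(I+\mu D)$. Changing variables and using (7) gives
$$
f(b)\le K^C\int_0^{3K^5}\mathbb E\Big[e^{-(G_0^2+\tilde Z_0^2)/2}\,f_{\nu,c,t}(b)\,\mathbf 1\{c\in\mathcal C,\ 0\le\nu\le3K^5\}\Big]\,d\mu .
\tag{8}
$$
In this expectation, $\tilde Z$ is standard Gaussian and independent of $(G,y)$. So $(G,\tilde Z,y,\psi,c)$ is exactly the auxiliary sample.

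Equation (4) also gives $\bar\psi^\top(\tilde Z_0,\tilde Z)=-\nu a$. Consequently,
$$
t=\frac{s_1+\nu\alpha}{c|\theta|}=t^\circ+\frac{G_0-\alpha\tilde Z_0/a}{Kc\,|\theta|},
\qquad
|t-t^\circ|\le2C_0\big(G_0^2+\tilde Z_0^2\big)^{1/2}.
\tag{9}
$$

**Step 4: discretization.** In (8), the triple $(\nu,c,t)$ lies in the box
$$
[0,3K^5]\times[1/K,K]\times[-8K^7,8K^7].
$$
On this box, $\log f_{\nu,c,t}(b)$ is $K^C$-Lipschitz in the triple. This uses $|b|\le K$, $|s|\le K^2$ and $\operatorname{tr}(H+\nu I)^{-1}\le pK$. Choose $\mathcal N$ so that rounding moves each coordinate by at most one and changes $f_{\nu,c,t}(b)$ by at most a factor of two.

If $t^\circ\in\mathcal I$ and $|t-t^\circ|\le2d$, the rounded triple belongs to $\mathcal N'$. The remaining cases have total weight at most $\pi_0+e^{-d^2/(2C_0^2)}$ in the expectation, by the hypothesis and (9). Thus
$$
f(b)\le K^C\sum_{\mathcal N'}f_{\nu,c,t}(b)+K^C\big(\pi_0+e^{-d^2/(2C_0^2)}\big)\sum_{\mathcal N}f_{\nu,c,t}(b).
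$$
Integrating over $A\cap\mathcal B$ completes the proof. ∎

### B.3 Two auxiliary lemmas

**Lemma 7.** Let $(\xi_i,O_i)_{i\le n}$ be i.i.d. with $\xi_i\sim\mathcal N(0,1)$. Let $v$ be a function of $(O_i)_{i\le n}$ with $|v|\le1$. For every $\delta>0$, there is $\gamma_0>0$, depending only on $\delta$, such that
$$
\mathbb P\Big(|v^\top\xi|>\sqrt n\,\big(\|\mathbb E[\xi_1\mid O_1]\|_{L^2}+\delta\big)\Big)\le4e^{-\gamma_0n}.
$$

*Proof.* Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le B\}$. Choose $B$ so that $\|\xi_1''\|_{L^2}\le\delta/5$. With $m_i=\mathbb E[\xi_i'\mid O_i]$,
$$
|v^\top\xi|\le|\xi''|+|m|+|v^\top(\xi'-m)|.
$$
Each of the following bounds fails with exponentially small probability.

- Bernstein's inequality gives $|\xi''|\le2\delta\sqrt n/5$.
- Hoeffding's inequality for $\sum_im_i^2$ gives $|m|\le\sqrt n\,(\|\mathbb E[\xi_1\mid O_1]\|_{L^2}+2\delta/5)$.
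- Hoeffding's inequality, conditional on $(O_i)$, gives $|v^\top(\xi'-m)|\le\delta\sqrt n/5$. ∎

Let $J(q,r)$ be defined like $J(q)$, with the argument of $\mathsf P$ multiplied by $r$.

**Lemma 8.** The function $J(q,r)$ is continuous on $[0,1)\times(0,\infty)$ and nondecreasing in $q$. The function $\mathcal E$ is continuous and nonincreasing on $[0,1]$. Under Assumption 3, $0\le\Gamma_n'(\omega)\le3p/(n\omega^2)$.

*Proof.* Let $U=r(\sqrt q\,\zeta+\sqrt{1-q}\,\xi)$. The law of $(\zeta,U,Y)$ is continuous in $(q,r)$ in total variation, and $U$ has locally bounded fourth moments. By truncation, the minimum mean squared error for $U$ given $(\zeta,Y)$ is continuous. That error equals $r^2(1-q)\{1-(1-q)J(q,r)\}$, so $J$ is continuous.

For monotonicity, let $B$ be a Brownian motion and let $Y\sim\mathsf P(\cdot\mid rB_1)$. Then $J(q,r)=\mathbb EN_q^2$, where
$$
N_q=\mathbb E\Big[\frac{B_1-B_q}{1-q}\,\Big|\,B_q,Y\Big].
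$$
For $q'<q$, the Brownian bridge formula and the Markov property give $N_{q'}=\mathbb E[N_q\mid B_{q'},Y]$. Jensen's inequality then applies.

The claims about $\mathcal E$ hold because $\mathbb E[F(B_1)\mid B_q]$ is a bounded martingale that is continuous in $L^2$.

Finally, consider a scalar observed in Gaussian noise of precision $\tau^{-2}$. The derivative of its minimum mean squared error with respect to the precision is minus the expected squared posterior variance (Guo et al., 2011). The posterior variance is at most the conditional second moment of the noise, so this expectation is at most $3\tau^4$. Sum over coordinates with $\tau^{-2}=n\omega$. ∎

### B.4 Proof of Theorem 1

**Smoothing.** Mollify $L(\cdot;y)$ and $h$. This preserves convexity and strong convexity, and the objectives converge locally uniformly as the mollification radius tends to zero. Their minimizers therefore converge to $\hat b$. Choose a radius below $1/2$ for which the minimizer moves by at most $M^{-3}$ with probability tending to one. Functions that are already $C^2$ are left unchanged.

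Take $K=M^5$ and define $b'$ as in Section B.2. By strong convexity, $|b'-\hat b|\le2M^{-3}$ with probability tending to one. Since $\epsilon\ge1/M$, the laws of $(\theta,\tilde b)$ and $(\theta,b'+\epsilon g)$ differ by $o(1)$ in total variation.

Assumption 2(b) and stationarity show that the following also hold with probability tending to one:
$$
\|X\|\le K,\qquad c'\le K,\qquad |b'|\le K,\qquad |\nabla h(b')|\le K^2 .
$$
Moreover, $\rho(b')=\rho(\hat b)+o_P(1)$. Since $q<1$, this gives $a\ge\max(1/K,|b'|/C_0)$ for a constant $C_0$.

**The auxiliary sample.** Fix $\delta>0$ and a small $\delta_1>0$. Consider $\theta$ with $||\theta|-1|\le\delta_1$. Let $\mathcal B$ be defined by the preceding bounds on $b$ and by $\rho(b)^2\le q+\delta_1$. Take $\mathcal C=[1/K,K]$. In (3), put
$$
\zeta=\frac{\alpha G+aZ}{|b|},\qquad \xi=\frac{aG-\alpha Z}{|b|}.
$$
These are independent standard Gaussian vectors. With $\rho=\rho(b)$,
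$$
G=\rho\zeta+\sqrt{1-\rho^2}\,\xi,\qquad
t^\circ=\frac{(\psi/c)^\top\xi}{|\theta|\sqrt{1-\rho^2}}.
$$
The vector $\psi/c$ has norm at most one and is a function of $(\zeta,y)$. Apply Lemma 7 with $O_i=(\zeta_i,y_i)$, and then Lemma 8. For small enough $\delta_1$,
$$
|t^\circ|\le\sqrt n\,\big(\sqrt{J(q)}+\delta\big)
$$
except with exponentially small probability. This is uniform in $\theta$, $b\in\mathcal B$ and $\mu$.

**Simulation.** Apply Proposition 6 with $d=\delta\sqrt n$. Its additive term is $o(1)$, because $\log K=o(n)$. Given $\omega'>J(q)$, choose $\delta$ so small that $t^2\le n\omega'$ throughout $\mathcal N'$.

The map $\mathsf T_n$ chooses a point of $\mathcal N'$ uniformly and forms
$$
\frac{t}{\sqrt{n\omega'}}\,z+\sqrt{1-\frac{t^2}{n\omega'}}\;g'\ \sim\ \mathcal N(t\theta,I_p),
$$
where $g'$ is a fresh standard Gaussian vector. It then applies $T_{\nu,c}$, adds $\mathcal N(0,\epsilon^2I_p)$ noise, and undoes the whitening. Integrating Proposition 6 over $\theta$ and the release noise gives (1). ∎

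### B.5 Proof of Theorem 2

We need an exponential lower bound in the Gaussian model, and a reduction from classifiers to vectors.

**Lemma 9.** Under Assumption 3, let $z=\theta+\tau g$ and $\mathsf m=\mathbb E|\theta-\mathbb E[\theta\mid z]|^2$. Every randomized estimator $v(z)$ satisfies
$$
\mathbb P\big(|v-\theta|^2\le\mathsf m-\delta\big)\le\exp\Big(-\frac{\delta^2}{48p\tau^4}\Big).
$$

*Proof.* Given $z$, let $\theta'$ be an independent draw from the posterior. For $l>0$, the kernel $e^{-l|x-x'|^2}$ is positive definite and equals one on the diagonal. Cauchy–Schwarz in its feature space, followed by Jensen's inequality, gives
$$
\mathbb Ee^{-l|v-\theta|^2}\le\big(\mathbb Ee^{-l|\theta-\theta'|^2}\big)^{1/2}.
$$
The variables $D_j=(\theta_j-\theta_j')^2$ are independent, and their means sum to $2\mathsf m$. Both $\theta_j-z_j$ and $\theta_j'-z_j$ are $\mathcal N(0,\tau^2)$, so $\mathbb ED_j^2\le48\tau^4$.

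Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the right side is at most $\exp(-l\mathsf m+12l^2p\tau^4)$. Apply Markov's inequality with $l=\delta/(24p\tau^4)$. ∎

**Lemma 10.** For every $\delta>0$ there is $k$, depending only on $\delta$ and $F$, with the following property. For each $f:\mathbb R^p\to[-1,1]$, there is a subspace $\mathcal V$ of dimension at most $k$ such that, for every unit vector $e$,
$$
\tfrac12\big(1-\mathbb E[f(x)F(x^\top e)]\big)\ge\mathcal E(|P_{\mathcal V}e|^2)-\delta .
$$

*Proof.* Let $F_j$ be the coefficients of $F$ in the orthonormal Hermite basis. Let $T_j$ be the symmetric Hermite tensors of $f$, so that $\sum_j\|T_j\|_F^2\le1$. For a subspace $\mathcal V$, write $\bar F=\mathbb E[F(x^\top e)\mid P_{\mathcal V}x]$. Then
$$
\mathbb E\big[f(x)\{F(x^\top e)-\bar F\}\big]=\sum_jF_j\big\langle T_j,\ e^{\otimes j}-(P_{\mathcal V}e)^{\otimes j}\big\rangle .
$$
Choose $d\ge1$ with $\sum_{j>d}F_j^2\le\delta^2/4$. The terms with $j>d$ contribute at most $\delta$.

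Regard $T_j$ as a $p\times p^{j-1}$ matrix, and put $\eta=\delta/d^2$. Let $\mathcal V$ be spanned by the eigenvectors of $\sum_{j=1}^dT_jT_j^\top$ with eigenvalue above $\eta^2$. This matrix has trace at most one, so $\dim\mathcal V\le\eta^{-2}$.

Replace $e$ by $P_{\mathcal V}e$ in one tensor factor at a time. This bounds the $j$th inner product by $j\eta$, so the terms with $j\le d$ also contribute at most $\delta$. Finally, $\mathbb E[f\bar F]\le\mathbb E|\bar F|=1-2\mathcal E(|P_{\mathcal V}e|^2)$. ∎

*Proof of Theorem 2.* (a) Fix $\delta>0$. By Lemma 8, choose $\omega'>\omega$ with $\Gamma_n(\omega')\le\Gamma_n(\omega)+\delta$ for all $n$. Put $q_n=\Gamma_n(\omega')+\delta$.

Suppose that $\rho(\hat v)^2\ge q_n$ and that $|\theta|$ is close enough to one. Then one of the two vectors $\pm\sqrt{q_n}\,\hat v/|\hat v|$ has squared error at most
$$
q_n-2q_n|\theta|+|\theta|^2\le1-\Gamma_n(\omega')-\delta/2 .
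$$
Fix $U$. Let $A$ be the set of pairs $(\theta,\tilde\beta)$ for which some advice value and some sign achieve this error.

Apply Lemma 9 with $\tau^2=1/(n\omega')$, and take a union bound over the advice and the sign. Since $p=O(n)$, the set $A$ has exponentially small probability under $(\theta,\mathsf T_n(z))$. By (1), it has probability $o(1)$ under the true law, uniformly in $U$. As $\delta$ was arbitrary, (a) follows.

(b) Apply Lemma 10 to the output $f$, and form a $\delta$-net of the unit sphere of $\mathcal V$. The net has bounded size. The index of the net point best aligned with $\theta$ is therefore admissible extra advice. That point has correlation at least $|P_{\mathcal V}e|-\delta$.

By part (a),
$$
|P_{\mathcal V}e|\le\sqrt{\Gamma_n(\omega)}+\delta+o_P(1).
$$
Since $F$ is bounded and measurable, $\mathbb E|F(rG)-F(G)|\to0$ as $r\to1$. We may thus replace $\theta$ by $e$ in $\operatorname{err}(f)$ at a cost of $o_P(1)$. Lemma 10 and the monotonicity and uniform continuity of $\mathcal E$ finish the proof. ∎

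## C Proofs in Section 4

*Proof of Theorem 3.* (a) Use the smoothing from Section B.4. The logistic gradient is Lipschitz, so $b'$ also satisfies (2).

Fix $\delta>0$. Restrict $(\alpha,a,|\theta|)$ to within a small $\delta_1$ of $(\alpha_0,a_0,1)$, and take $\mathcal C=\{c>0:|c^2/n-\varsigma|\le\delta_1\}$.

In the auxiliary sample, the $\psi_i$ are i.i.d. and bounded by one. Hence both
$$
\frac{|\psi|^2}{n}\qquad\text{and}\qquad\frac{\psi^\top(G-\alpha Z/a)}{n}
$$
concentrate exponentially around their means, uniformly in the parameters. These means are continuous in $(\mu,\alpha,a,|\theta|)$, and the first is strictly decreasing in $\mu$. There are two cases.

- If $|\mathbb E\psi_1^2-\varsigma|>2\delta_1$, then $c\in\mathcal C$ has exponentially small probability.
- Otherwise, $\mu$ lies in a neighborhood of $\mu_0$ that shrinks to a point as $\delta_1\to0$.

For small $\delta_1$, Proposition 6 therefore applies with an exponentially small $\pi_0$ and
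$$
\mathcal I=[t_0-\delta\sqrt n,\ t_0+\delta\sqrt n],\qquad
t_0=\sqrt{n/\varsigma}\ \mathbb E[\psi_{\mu_0}(G-\alpha_0Z/a_0)].
$$
Note that $t_0^2=n\omega_t$. Take $d=\delta\sqrt n$. For large $n$, every point of $\mathcal N'$ has $|t-t_0|\le4\delta\sqrt n$ and $c\asymp\sqrt n$. The simulation in Section B.4 now proves domination at level $\omega_t$.

(b) Fix a small $\eta>0$. Let $\mathsf d$ be the posterior mean of $\theta$ given $t_0\theta+\sqrt{1+\eta}\,g$. Call a pair $(\theta,v)$ *bad* if
$$
|\mathsf d(v)-\theta|^2>1-\Gamma_n\big(\omega_t/(1+\eta)\big)+\eta .
$$
In this Gaussian model, the coordinates of $\mathsf d-\theta$ are independent. Each is $O(n^{-1/2})$ times a standard normal minus its conditional mean. By Bernstein's inequality, a bad pair has probability at most $e^{-\gamma_0n}$, where $\gamma_0>0$ does not depend on $\delta$.

Let $\phi(\theta,v)$ be the probability that $(\theta,v+\sqrt\eta\,g')$ is bad, for a fresh standard Gaussian $g'$. Define
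$$
\mathcal T_\theta=\big\{g:\ \phi(\theta,t_0\theta+g)\le e^{-\gamma_0n/2},\ \ |g|\le2\sqrt{n+p}\big\}.
$$
By Markov's inequality and Gaussian concentration, $\mathbb P(g\notin\mathcal T_\theta)$ is exponentially small when averaged over the prior.

Apply Proposition 6 to the set of $b$ for which no point of $\mathcal N'$ satisfies $T_{\nu,c}^{-1}(b)-t\theta\in\mathcal T_\theta$. We conclude that, with probability tending to one, some point of $\mathcal N'$ satisfies
$$
\frac{\nabla h(b')+\nu b'}{c}=t\theta+g^\ast,\qquad g^\ast\in\mathcal T_\theta .
\tag{10}
$$

Stationarity gives $|\nabla h(b')|=O_P(n)$, so (10) forces $\nu=O_P(n)$. We also have $|\tilde b-b'|=o_P(1)$ and $\nabla^2h\preceq CnI$. Hence
$$
\tilde V:=\frac{\nabla h(\tilde b)+\nu\tilde b}{c}=t_0\theta+g^\ast+\Delta,\qquad|\Delta|\le5\delta\sqrt n,
$$
with probability tending to one. Cauchy–Schwarz for the Gaussian likelihood ratio gives
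$$
\phi(\theta,v+\Delta)\le\phi(\theta,v)^{1/2}\,e^{|\Delta|^2/(2\eta)}.
$$
Choosing $\delta^2<\gamma_0\eta/50$ therefore makes $\phi(\theta,\tilde V)\to0$.

The procedure computes the candidates $\pm\mathsf d(\tilde V+\sqrt\eta\,g')$ for every grid point. With probability tending to one, some candidate has nonnegative correlation and
$$
\rho^2\ge\Gamma_n\big(\omega_t/(1+\eta)\big)-2\eta .
$$
Since $F$ is odd and nondecreasing, the corresponding linear classifier has error $\mathcal E(\rho^2)+o_P(1)$.

There are $M^{O(1)}$ candidates and $m/\log M\to\infty$. By Hoeffding's inequality, choosing the candidate with the least calibration error costs $o_P(1)$. Taking $\eta$ small and using Lemma 8 proves (b).

(c) Here $\Gamma_n(\omega)=n\omega/(n\omega+p)$. Let $\mathcal T_\theta$ instead be the set where $|e^\top g|\le\delta\sqrt n$ and $\big||g|^2-p\big|\le\delta n$. Its complement has exponentially small probability, so (10) again holds.

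The left side of (10) is now a positive multiple of $b'$. The right side has squared correlation within $O(\delta)$ of $n\omega_t/(n\omega_t+p)$. Let $\delta\to0$. ∎

## D Proofs in Section 5

*Proof of Theorem 4.* We use the following deterministic equivalents from the proof of Theorem 1 of Dang et al. (2026a). For deterministic bounded $\beta$ and a deterministic bounded diagonal matrix $B$, in probability,
$$
\beta^\top B\hat\beta-\sum_jB_{jj}m_j\beta_j^2\to0,\qquad
\hat\beta^\top B\hat\beta-\sum_jB_{jj}m_j^2\Big(\beta_j^2+\frac{\mathcal R_\beta}{n\sigma_j}\Big)\to0 .
\tag{11}
$$
Here $\mathcal R_\beta$ is $\mathcal R$ with $v_j$ replaced by $\beta_j^2$. Under our prior, these quadratic forms in $\beta$ concentrate, so we may replace $\beta_j^2$ by $v_j$.

(a) By (11), $R(\hat\beta)-\mathcal R\to0$ in probability. Also, $\|\hat\beta\|_\Sigma$ stays bounded away from zero and infinity, and $\rho(\hat\beta)^2$ stays bounded away from one. Assumptions 1–3 therefore hold. By passing to subsequences, we may assume that $\mathcal R$ converges.

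In the auxiliary sample, $\psi=r/(1+\mu)$ with $r=y-\alpha G-aZ$. Writing $R(b)=\sigma^2+|b-\theta|^2$, we have
$$
\mathbb Er_1^2=R(b),\qquad \mathbb E[r_1(G_1-\alpha Z_1/a)]=|\theta| .
$$
Since $c\ge|\psi|$, Bernstein's inequality gives $|t^\circ|\le(1+\delta)\sqrt{n/R(b)}$ except with exponentially small probability, uniformly in $\mu$. Restrict $\mathcal B$ to vectors with $R(b)$ close to $\mathcal R$. The argument of Section B.4 then gives domination at level $1/\lim\mathcal R$.

Projecting a predictor onto the linear functions cannot increase its risk. A linear predictor $v$ has risk at least $\sigma^2+|\theta|^2(1-\rho(v)^2)$. By Theorem 2 and Lemma 8, every procedure therefore has risk at least
$$
\sigma^2+1-\Gamma_n(1/\mathcal R)-o_P(1)=\sigma^2+\sum_j\frac{w_j\tau^2}{w_j+\tau^2}-o_P(1),
$$
where $w_j=\sigma_jv_j$ and $\tau^2=\mathcal R/n$.

The definition of $\mathcal R$ can be written as $\mathcal R=\sigma^2+\sum_j\{(1-m_j)^2w_j+m_j^2\tau^2\}$. Moreover,
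$$
(1-m_j)^2w_j+m_j^2\tau^2-\frac{w_j\tau^2}{w_j+\tau^2}
=\frac{\{m_j\tau^2-(1-m_j)w_j\}^2}{w_j+\tau^2}=\frac{c_j^2}{e_j}.
$$
Summing over $j$ proves (a).

(b) Define the finite-sample moments
$$
e_j'=\sigma_j\mathbb E\hat\beta_j^2,\qquad c_j'=\sigma_j\mathbb E[\hat\beta_j(\hat\beta_j-\beta_j)].
$$
Flipping the signs of $\beta_j$ and the $j$th column of $X$ preserves the joint law and flips $\hat\beta_j$. Hence $\mathbb E\hat\beta_i\hat\beta_j=\mathbb E\hat\beta_i\beta_j=0$ for $i\ne j$.

Condition on $(A,\xi)$ and put $d_j=\xi A_{jj}$. The expected gain over the teacher is
$$
2\xi\sum_jA_{jj}c_j'-\xi^2\sum_{i,j}\sigma_iA_{ij}^2\,\mathbb E\hat\beta_j^2\ \le\ \sum_j\big(2d_jc_j'-d_j^2e_j'\big).
\tag{12}
$$
Because $A\succeq0$, all the $d_j$ have the same sign. The right side is therefore at most $\max(\Delta_+',\Delta_-')$, where $\Delta_\pm'$ is defined from $(c_j',e_j')$ as $\Delta_\pm$ is from $(c_j,e_j)$.

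It remains to compare $\Delta_\pm'$ with $\Delta_\pm$. The bound $|\hat\beta|^2\le|y|^2/(n\lambda)$ gives uniform integrability in (11). Choosing the signs of $B_{jj}$ to match the discrepancies gives
$$
\sum_j\big(|e_j'-e_j|+|c_j'-c_j|\big)\to0 .
$$
Thus, outside a set of $o(p)$ indices, both discrepancies are uniformly $o(1/p)$. On those good indices the summands agree up to $o(1/p)$, since $e_j\asymp1/p$ and $c_j=O(1/p)$.

The exceptional indices contribute $o(1)$, because Cauchy–Schwarz gives $c_j'^2/e_j'\le2e_j'+2w_j$. Hence $\Delta_\pm'-\Delta_\pm\to0$, which proves (b).

(c) Let $d_j=\max(c_j/e_j,0)$. These numbers are uniformly bounded. By (12), which is an equality for diagonal matrices, the filter $I-\operatorname{diag}(d_j)$ has gain $\Delta_++o(1)$.

Choose a constant $\xi>0$ with $d_j/\xi\le1/2$ for all $j$, and fix $\eta\in(0,1/2)$. Set $\lambda_s=1$. Draw $n_s$ fresh Gaussian covariates with diagonal covariance $\Sigma_s$ defined by
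$$
\frac1{1+(\Sigma_s)_{jj}}=\max(d_j/\xi,\ \eta).
$$
Then $\|\Sigma_s\|\le1/\eta$. For $n_s\ge Cp/\eta^4$, the standard bound for Gaussian sample covariances gives $\mathbb E\|\widetilde\Sigma-\Sigma_s\|\le\eta$. By the resolvent identity,
$$
\mathbb E\|\xi A-\operatorname{diag}(d_j)\|\le2\xi\eta .
$$
The expected risk is Lipschitz in the filter on bounded sets. This student therefore gains $\Delta_+-O(\eta)-o(1)$.

The same construction with $d_j=\min(c_j/e_j,0)$ and $\xi<0$ gains $\Delta_--O(\eta)-o(1)$. The better of the two students attains the bound in (b).

Mixing both with the teacher approximates the filter $I-\operatorname{diag}(c_j/e_j)$. Its gain is $\Delta_++\Delta_-+o(1)$, which matches (a). Taking $\eta$ small completes the proof. ∎
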